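\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Proof of the Extended Deterministic Learning Theorem by Comparison of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yuan, Zhou, and Fu on \emph{Extended Deterministic Learning} (EDL) for plants with matched uncertainty. Under local finite-time excitation, the theorem provides uniform ultimate boundedness, exponential convergence of the state and of the locally active weight errors to small neighborhoods of zero, and a locally accurate radial-basis-function (RBF) model. Like the original proof, ours needs the RBF approximation bound to hold along the whole closed-loop solution, and an example shows that this requirement cannot simply be dropped. The proof rests on one inequality, obtained from Taylor's formula for a quadratic cost, which compares the current weights with an arbitrary weight matrix. Two choices of that matrix give all four conclusions, without a local error subsystem or an estimate of the off-diagonal block of the information matrix. The neighborhoods are bounded explicitly in terms of the leakage gain, the approximation error, and the tails of the inactive RBFs.
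\end{abstract}

\section{Introduction}
An adaptive neural controller can stabilize an uncertain plant without identifying it. Deterministic learning describes when identification also occurs: along a recurrent orbit, the Gaussian radial-basis-function (RBF) neurons near the orbit are persistently excited, and their weights approach the ideal values up to a small error \cite{WangHill2006}.

A regulation transient is not recurrent, so its information has to be stored. Concurrent learning \cite{Chowdhary2010} and composite learning \cite{PanYu2016,Cho2018} obtain parameter convergence from data collected in finite time. Pan \emph{et al.} \cite{Pan2019} combined composite learning with compactly supported RBFs. For exactly parameterized plants, Shen \emph{et al.} \cite{Shen2024} handled rank-deficient data with a Lyapunov function that omits the unexcited parameter error. Gaussian neurons never vanish, however, so the unexcited weights still act on the excited ones. Yuan, Zhou, and Fu \cite{EDL} treated this case in their \emph{Extended Deterministic Learning} (EDL) theorem, under a condition called \emph{local finite-time excitation} (local FTE).

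Their proof, the only one known to us, follows the pattern of \cite{WangHill2006}. It first bounds an accumulated residual matrix and the off-diagonal block of the information matrix. It then carries out three Lyapunov calculations: for the full error system, for the state alone, and for a perturbed subsystem of the active weights. Each has its own disturbance terms, which are absorbed by Young's inequality.

This paper replaces these estimates by one inequality that compares the current weights with an \emph{arbitrary} weight matrix. Comparison with the ideal weights gives boundedness. The other conclusions come from a second comparison matrix, which is ideal on the active neurons and \emph{copies the current estimate} on the rest. It differs from the estimate only in the rows where excitation is assumed, so no off-diagonal block appears. It differs from the ideal weights only in the rows where the neurons are nearly zero, so it fits both the plant and the stored data. We assume that the RBF approximation bound holds along the whole solution, as the proof in \cite{EDL} does implicitly.

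The ingredients are classical. Adaptation along the gradient of an integral least-squares cost appears in \cite{Kreisselmeier1977,IoannouSun}, and Patil \cite{Patil2026} discusses partial excitation as restricted strong convexity of such a cost, with leakage as a regularizer. Testing a gradient method against an arbitrary point is the idea behind evolution variational inequalities \cite{AGS} and regret bounds \cite{Zinkevich2003}; see \cite{Gaudio2019,Gibson2025} for links between regret and adaptive control. The functions $V$ and $V_L$ below, and the plan of bounding all weights before treating the active ones, are taken from \cite{WangHill2006,EDL}. The contribution here is the closed-loop comparison inequality together with the second comparison matrix.

Section~II describes the EDL scheme and the assumptions. Section~III proves the theorem and relates its estimates to the original ones. Section~IV contains two examples, and Section~V gives the conclusion.

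\section{Preliminaries and Problem Statement}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\ip{X}{Y}=\tr(X^TY)$, and $\|X\|_F^2=\ip{X}{X}$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\col$ stacks its arguments vertically. As in \cite{EDL}, $\zeta$ indexes the neurons that are active along the trajectory and $\bar\zeta$ indexes the others. Used as subscripts, these sets select rows. The neurons in $\zeta$ are listed first.

\subsection{Extended Deterministic Learning}
The plant studied in \cite{EDL} is
\begin{equation}
 \dot x=Ax+B[u+f(x)],\qquad x\in\R^n,\quad u\in\R^m,
 \label{eq:plant}
\end{equation}
with $f$ smooth and unknown. Let $S(x)\in\R^q$ be a vector of Gaussian RBFs, so that $\|S(x)\|\le\sqrt q$. Given $\lambda_f>0$, the signals $x_f$, $u_f$, and $S_f$ are obtained from $v=x$, $u$, and $S(x)$ by the filter
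\begin{equation}
 \dot v_f=-\lambda_fv_f+v,\qquad v_f(0)=0.
 \label{eq:filter}
\end{equation}
With $B^\dagger=(B^TB)^{-1}B^T$, the regression output is
\begin{equation}
 y=B^\dagger\big[x-e^{-\lambda_ft}x(0)-\lambda_fx_f-Ax_f-Bu_f\big].
 \label{eq:y}
\end{equation}
Data are recorded on $[t_a,t_b]$, where $t_a\ge0$ and $T_e=t_b-t_a>0$. With $\mathcal I_t=[t_a,t_b]\cap[0,t]$, the memory consists of
\begin{equation}
 M(t)=\int_{\mathcal I_t}S_fS_f^T\,d\tau,\qquad
 Q(t)=\int_{\mathcal I_t}S_fy^T\,d\tau.
 \label{eq:MQ}
\end{equation}
Let $P\succ0$ solve
\begin{equation}
 A^TP+PA-PBB^TP+I=0,
 \label{eq:ARE}
\end{equation}
and put $z=B^TPx$. The controller and the learner are
\begin{align}
 u&=-k_cz-\widehat W^TS(x),\label{eq:u}\\
 \dot{\widehat W}&=\gamma\big[S(x)z^T-\sigma\widehat W-\kappa(M\widehat W-Q)\big],
 \label{eq:law}
\end{align}
where $\gamma,\sigma,\kappa>0$ and $b:=2k_c-1>0$.

\subsection{Problem Statement}
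Let $W^*\in\R^{q\times m}$ be the constant ideal weight matrix, and set $\widetilde W=\widehat W-W^*$ and $\eps=f-W^{*T}S$. We assume the following.

\emph{(A1)} The pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

\emph{(A2)} $\|\eps\|\le\bar\eps$ on a compact design region $\Omega$.

\emph{(A3)} $\|\eps(x(t))\|\le\bar\eps$ for as long as the solution exists. This holds, for instance, if $x(t)$ stays in $\Omega$.

The first two assumptions are stated in \cite{EDL}. The third is not listed there, but it is used in the bound on the regression residual and in Step~1 of the proof. Section~\ref{sec:escape} shows that the theorem is false without it, and Remark~3 gives a sufficient condition for it.

The task is to prove the four conclusions of \cite[Theorem~1]{EDL} for all the gains allowed above.

\section{Main Results}
Applying $d/dt+\lambda_f$ to the bracket in \eqref{eq:y} gives $\dot x-Ax-Bu=Bf(x)$, and the bracket vanishes at $t=0$. Thus $y$ is the output of the filter \eqref{eq:filter} with input $f(x)$, and $y-W^{*T}S_f$ is its output with input $\eps(x)$. By (A3),
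\begin{equation}
 \|y-W^{*T}S_f\|\le\bar\eps/\lambda_f.
 \label{eq:reg}
\end{equation}

We measure how well a weight matrix $U$ fits the stored data by the nonnegative quadratic cost
\begin{equation*}
 J_t(U)=\sigma\|U\|_F^2+\kappa\int_{\mathcal I_t}\|y-U^TS_f\|^2d\tau.
\end{equation*}
Its gradient is $2[\sigma U+\kappa(MU-Q)]$, and its quadratic part is $\ip{U}{HU}$, where $H=\sigma I+\kappa M(t)$.

\textbf{Lemma 1 (comparison of weights):}
Consider a solution of \eqref{eq:plant}--\eqref{eq:law} at a time $t$. For every $U\in\R^{q\times m}$, with $E=\widehat W(t)-U$,
\begin{equation}
\begin{aligned}
 &\frac{d}{dt}(x^TPx)+\frac2\gamma\ip{E}{\dot{\widehat W}}
 \le-\|x\|^2-\ip{E}{HE}\\
 &\qquad+\frac1b\|f(x)-U^TS(x)\|^2+J_t(U)-J_t(\widehat W).
\end{aligned}
\label{eq:key}
\end{equation}

\emph{Proof:}
By \eqref{eq:plant}, \eqref{eq:ARE}, and \eqref{eq:u},
\begin{equation*}
 \frac{d}{dt}(x^TPx)=-\|x\|^2-b\|z\|^2+2z^T(f-\widehat W^TS).
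\end{equation*}
The learner reads $\frac2\gamma\dot{\widehat W}=2Sz^T-\nabla J_t(\widehat W)$, and Taylor's formula gives $J_t(U)=J_t(\widehat W)-\ip{E}{\nabla J_t(\widehat W)}+\ip{E}{HE}$. Hence
\begin{equation*}
 \frac2\gamma\ip{E}{\dot{\widehat W}}
 =2z^TE^TS-\ip{E}{HE}+J_t(U)-J_t(\widehat W).
\end{equation*}
Add the two identities and use $2z^Te-b\|z\|^2\le\|e\|^2/b$ with $e=f-U^TS$. \hfill$\square$

Neither $U$ nor $J_t$ was differentiated in time, so $U$ may be chosen differently at each instant.

\textbf{Definition 1 (local FTE \cite{EDL}):}
Local FTE holds if the principal block of $M(t_b)$ indexed by $\zeta$ satisfies $M_{\zeta\zeta}\succeq\alpha_\zeta I$ for some $\alpha_\zeta>0$.

The inactive neurons enter the estimates through their tails
\begin{equation*}
 \delta_S=\sup_{t\ge t_b}\|S_{\bar\zeta}(x(t))\|,\qquad
 \delta_{S_f}=\sup_{t\in[t_a,t_b]}\|S_{f,\bar\zeta}(t)\|,
\end{equation*}
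which are finite because $S$ is bounded. Put $\lambda_\zeta=\sigma+\kappa\alpha_\zeta$ and $p=1/\lambda_{\max}(P)$, and define
\begin{align*}
 V&=x^TPx+\|\widetilde W\|_F^2/\gamma, & a_0&=\min\{p,\gamma\sigma\},\\
 V_L&=x^TPx+\|\widetilde W_\zeta\|_F^2/\gamma, & a_1&=\min\{p,\gamma\lambda_\zeta\},
\end{align*}
\begin{equation*}
 C(w)=\sigma\|W^*\|_F^2+\frac{(\bar\eps+\delta_Sw)^2}{b}
 +\kappa T_e\Big(\frac{\bar\eps}{\lambda_f}+\delta_{S_f}w\Big)^2.
\end{equation*}

\textbf{Theorem 1 (EDL theorem \cite{EDL}, with explicit bounds):}
Let the closed loop \eqref{eq:plant}--\eqref{eq:law} satisfy (A1)--(A3) and local FTE, with $x(t)$ in a compact set $\Omega_L\subset\Omega$ for $t\in[t_a,t_b]$. Then:

(i) The solution exists for all $t\ge0$, all closed-loop signals are uniformly ultimately bounded, and $\bar W:=\sup_{t\ge0}\|\widetilde W(t)\|_F$ satisfies
\begin{equation}
 \bar W^2\le\gamma\max\{V(0),\,C(0)/a_0\}.
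 \label{eq:Wbar}
\end{equation}

Moreover, for $t\ge t_b$ and
\begin{equation*}
 \rho(t)=e^{-a_1(t-t_b)}V_L(t_b)+C(\bar W)/a_1,
\end{equation*}

(ii) the state satisfies $\|x(t)\|^2\le\rho(t)/\lambda_{\min}(P)$;

(iii) the active weights satisfy $\|\widehat W_\zeta(t)-W_\zeta^*\|_F^2\le\gamma\rho(t)$;

(iv) at every $\xi\in\Omega_L$, the learned model satisfies
\begin{equation*}
\begin{aligned}
 \|f(\xi)-\widehat W(t)^TS(\xi)\|\le{}&\bar\eps+\bar W\|S_{\bar\zeta}(\xi)\|\\
 &+\sqrt{\gamma\rho(t)}\,\|S_\zeta(\xi)\|.
\end{aligned}
\end{equation*}

\emph{Proof:}
\emph{Step 1: comparison with the ideal weights.}
Take $U=W^*$, so that the left side of \eqref{eq:key} is $\dot V$. Using $H\succeq\sigma I$, $J_t(\widehat W)\ge0$, (A3), and \eqref{eq:reg}, we obtain
\begin{equation*}
 \dot V\le-\|x\|^2-\sigma\|\widetilde W\|_F^2+C(0)\le-a_0V+C(0).
\end{equation*}
Therefore $V(t)\le e^{-a_0t}V(0)+(1-e^{-a_0t})C(0)/a_0$. This bounds $x$ and $\widehat W$, uniformly and ultimately, and gives \eqref{eq:Wbar}. Such bounds pass to $u$ by \eqref{eq:u}, to the stable filters \eqref{eq:filter}, to $y$ by \eqref{eq:reg}, and to the finite integrals \eqref{eq:MQ}. In particular, the solution cannot escape in finite time. This proves (i).

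\emph{Step 2: comparison with the partly corrected estimate.}
For $t\ge t_b$, take
\begin{equation*}
 U=\col(W_\zeta^*,\widehat W_{\bar\zeta}(t)),\qquad E=\col(\widetilde W_\zeta(t),0).
\end{equation*}
The left side of \eqref{eq:key} is now $\dot V_L$, and local FTE gives $\ip{E}{HE}\ge\lambda_\zeta\|\widetilde W_\zeta\|_F^2$. Since $U-W^*=\col(0,\widetilde W_{\bar\zeta}(t))$, (A3) and \eqref{eq:reg} give
\begin{align*}
 \|f(x(t))-U^TS(x(t))\|&\le\bar\eps+\delta_S\bar W,\\
 \|y(\tau)-U^TS_f(\tau)\|&\le\bar\eps/\lambda_f+\delta_{S_f}\bar W
\end{align*}
for $\tau\in[t_a,t_b]$. Also $J_t(\widehat W)\ge\sigma\|\widehat W_{\bar\zeta}\|_F^2$, which cancels the $\bar\zeta$ rows of $\sigma\|U\|_F^2$ and leaves at most $\sigma\|W^*\|_F^2$. Thus \eqref{eq:key} yields
\begin{equation}
 \dot V_L\le-a_1V_L+C(\bar W).
 \label{eq:VL}
\end{equation}
Hence $V_L(t)\le\rho(t)$, which proves (ii) and (iii). Finally, (iv) follows from (A2), (iii), and the identity $f-\widehat W^TS=\eps-\widetilde W_{\bar\zeta}^TS_{\bar\zeta}-\widetilde W_\zeta^TS_\zeta$. \hfill$\square$

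The proof is complete. The remarks below interpret its constants.

\textbf{Remark 1:} The statement in \cite{EDL} calls the neighborhoods small without giving their radii. Its proof relies on the smallness of $\sigma$, of $\bar\eps$, and of the inactive RBFs on $\Omega_L$ and along the trajectory. The same quantities control the radii here. Fix $P,k_c,\gamma,\kappa,\lambda_f$, let $\sigma\le1$, and keep $T_e$, $\|W^*\|_F$, $V(0)$, and $1/\alpha_\zeta$ bounded. Then $a_1$ is bounded away from zero, and \eqref{eq:Wbar} gives
\begin{equation*}
 \frac{C(\bar W)}{a_1}
 =O\Big(\sigma+\bar\eps^2+(\delta_S^2+\delta_{S_f}^2)\big(1+\bar\eps^2/\sigma\big)\Big).
\end{equation*}
Theorem~1 remains valid if the state leaves $\Omega_L$ after $t_b$. In that case $\delta_S$ need not be small, but it occurs only in a term divided by $2k_c-1$.

\textbf{Remark 2:} Lemma~1 also contains the convergence estimates found inside the original proof. The choice $U=\widehat W(t)$ gives
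\begin{equation*}
 \frac{d}{dt}(x^TPx)\le-\|x\|^2+\frac1b\big(\bar\eps+\bar W\|S(x)\|\big)^2,
\end{equation*}
which yields the state estimate of \cite[Step~2]{EDL} with half its constant. For the matrix $U$ of our Step~2, let $\Delta_\zeta$ consist of the $\zeta$ rows of $-\frac12\nabla J_t(U)$. Expanding $J_t$ at $U$ gives
\begin{equation*}
 J_t(U)-J_t(\widehat W)=2\ip{\Delta_\zeta}{\widetilde W_\zeta}-\ip{E}{HE}
 \le\frac{\|\Delta_\zeta\|_F^2}{\lambda_\zeta}.
\end{equation*}
So $C(\bar W)$ may be replaced, in \eqref{eq:VL} and in $\rho$, by
\begin{equation*}
 \sup_{t\ge t_b}\Big(\frac{\|f-U^TS\|^2}{b}+\frac{\|\Delta_\zeta\|_F^2}{\lambda_\zeta}\Big).
\end{equation*}
Here $f-U^TS$ and $\Delta_\zeta$ are exactly the perturbations $\eps_\zeta'$ and $\Delta_\zeta$ of \cite[Step~3]{EDL}, so this number is at most the constant $C_L$ obtained there. The rate obtained there is $\min\{1,\lambda_\zeta\}\min\{p,\gamma\}$, which is at most $a_1$. Thus neither the local rate nor the local radius is lost.

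\textbf{Remark 3:} Under (A1) and (A2), assumption (A3) holds if the ellipsoid
\begin{equation*}
 \big\{\xi:\ \xi^TP\xi\le\max\{V(0),C(0)/a_0\}\big\}
\end{equation*}
lies in the interior of $\Omega$. Indeed, Step~1 applies until $x$ first reaches the boundary of $\Omega$. It confines $x$ to the ellipsoid up to that time, so the boundary is never reached.

\section{Illustrative Examples}
\subsection{Guaranteed Rates}
The second-order example of \cite{EDL} has $\lambda_{\max}(P)=1+\sqrt3$, $\gamma=30$, $\sigma=2\times10^{-3}$, and $\kappa=20$. With the reported value $\alpha_\zeta=5.19\times10^{-3}$, the rates in Theorem~1 are
\begin{equation*}
 a_0=0.06,\qquad a_1\approx0.366.
\end{equation*}
The formulas of \cite{EDL} give about $3.66\times10^{-4}$ and $0.0387$, respectively. The difference comes mainly from bounding the state and weight terms of $V$ and $V_L$ separately.

\subsection{Finite Escape without (A3)}\label{sec:escape}
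Fix any admissible gains. Let $n=m=q=1$, $A=0$, $B=P=1$, $S(x)=e^{-x^2}$, $\zeta=\{1\}$, and $\Omega=[-2,2]$. Choose a smooth $g\ge0$ that vanishes on $\Omega$ and equals $x^2$ for $|x|\ge3$. Then $S+g\ge c(1+x^2)$ for some $c>0$. For $\theta\ge1$, put $f=\theta(S+g)$, so that (A1) and (A2) hold with $W^*=\theta$ and $\eps=0$ on $\Omega$.

Take $x(0)=\widehat W(0)=t_a=0$, and choose $t_b\in(0,1]$ so small that $x$ stays in $\Omega_L=[-1,1]$ on $[0,t_b]$. On $(0,t_b]$ we have $0<S_f\le1$ and $y=\theta S_f$. Hence local FTE holds, $0\le M\le1$, and $Q=\theta M$.

By \eqref{eq:law}, $\dot{\widehat W}\le\gamma(1+\kappa\theta)$ whenever $\widehat W\ge0$. Thus $\widehat W\le\theta/2$ for $t\le t_1:=1/[2\gamma(1+\kappa)]$. For these times,
\begin{equation*}
 \dot x\ge\frac\theta2(S+g)-k_cx\ge\Big(\frac{c\theta}{2}-k_c\Big)(1+x^2),
\end{equation*}
so $\arctan x(t)\ge(c\theta/2-k_c)t$. If $\theta$ is large enough that $(c\theta/2-k_c)t_1>\pi/2$, the solution escapes before $t_1$. Confinement during $[t_a,t_b]$ therefore cannot replace (A3).

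\section{Conclusion}
This paper has derived the EDL theorem, under (A1)--(A3) and local FTE, from one comparison inequality for the closed loop. The ideal weights serve as the comparison matrix for boundedness. The current estimate with its active rows corrected serves for regulation, local weight convergence, and local approximation together. The argument imposes no further condition on the gains, and it recovers the state and local-weight estimates of the original proof.

\end{document}
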